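# How much data does it take to avoid SIN when the mechanism is almost common?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every site of a two-state alignment has its own branch lengths, but that all these lengths lie in one narrow interval $[f,g]$. Statistical inconsistency (SIN) can then be avoided on every tree, and we ask at what cost. Put $\delta=(g-f)/\log 2$. We prove that, on trees with $n$ taxa, a consistent method must compare a power of $n$ taxa jointly, and that the optimal exponent is $2\delta^2+O(\delta^3)$. Thus all distance and quartet methods are inconsistent on large trees, however narrow the interval. We also show that the required sequence length jumps at the Kesten–Stigum bound from $O(\log n)$ to $\exp(n^{\Theta(\delta^2)})$. Under a common mechanism it is never more than polynomial. The lower bounds extend to DNA models arbitrarily close to the Jukes–Cantor model.

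## 1. Introduction

In a ‘no common mechanism’ (NCM) model the sites share a tree, but each has its own branch lengths. Steel (2011) asked when the tree can be estimated from such data without statistical inconsistency, which he abbreviated SIN. He showed that this is possible for the Jukes–Cantor model and impossible for the symmetric two-state model $N_2$. He also considered confining the branch lengths to a fixed interval, and showed that maximum likelihood can remain inconsistent. Finally, he suggested that NCM data might require much longer sequences than common mechanism (CM) data with comparable branch lengths.

The interval provides a way of moving continuously from CM to NCM, since the two models coincide when its width is zero. This raises a question that appears not to have been considered. *If the width is positive but tiny, is tree reconstruction about as easy as it is under a common mechanism?*

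We show that it is not. We first recall what is known, and then define two measures of the cost of avoiding SIN. Theorem 1 bounds both measures from above and below. The proofs are in the Appendix.

## 2. Some reasons to expect that a little variation is harmless

Under CM with branch lengths in $[f,g]$, pairwise distances recover the tree from polynomially many sites (Erdős et al., 1999). There is a transition at the Kesten–Stigum bound
$$g_*=\tfrac14\log 2\approx0.173 .$$
Above it a power of $n$ sites is necessary (Mossel, 2004). Below it $O(\log n)$ sites suffice, as shown by Mossel (2004) for balanced trees and by Daskalakis et al. (2011) for general trees with discretized lengths. Polynomially many sites still suffice when each site scales all branches by a random rate, under a mild condition on the rate distribution (Mossel and Roch, 2013).

On the negative side, mixtures on different trees can produce identical data (Steel et al., 1994; Matsen and Steel, 2007; Matsen et al., 2008), or identical pairwise comparisons (Steel, 2009). The work closest to ours is that of Štefankovič and Vigoda (2007), who proved for a large class of models that either such ambiguous mixtures exist on four taxa or a linear test separates the quartet trees. These results suggest that variation across sites either destroys the tree signal or can be handled one quartet at a time. On a fixed tree, moreover, a sufficiently narrow interval is harmless, by continuity.

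However, bounds on branch lengths are not preserved when taxa are deleted. A branch of an induced subtree is a path in the full tree, and small variations accumulate along it. Controlling this accumulation turns out to require a great many taxa. We know of no earlier superpolynomial lower bound on sequence length for a model of this kind in which branch lengths are bounded and the tree is identifiable.

## 3. Bounded NCM models and two measures of cost

### 3.1. The model

All trees are binary. In the $N_2$ model the states are $\pm1$, the root state is uniform, and the state changes across an edge of length $t_e$ with probability $(1-\theta_e)/2$, where $\theta_e=e^{-2t_e}$.

Fix $0<f<g$. In the model NCM–$N_2[f,g]$, sites evolve independently on a common tree, each with its own arbitrary branch lengths in $[f,g]$. A method may use the values $f$ and $g$. It is *consistent* if, for every tree and every such sequence of branch lengths, the probability that it returns the unrooted tree tends to 1 with the number of sites. A *mixture* on a tree is the site pattern distribution obtained from a random vector of branch lengths in $[f,g]$.

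Put $\delta=(g-f)/\log2$. We call the interval *narrow* if
$$\delta<\tfrac12\qquad\text{and}\qquad e^{-f}<2e^{f-g}-1. \tag{1}$$
If either endpoint is fixed, this holds once the other is close enough to it.

### 3.2. Order and sequence length

A method has *order* $D$ if it uses the data only through the site pattern counts of the subsets of at most $D$ taxa. It may combine the counts from all these subsets in any way. Distance methods have order 2, and quartet methods have order 4.

Let $k(n)$ be the least number of sites from which some method, of any order, returns the tree with probability at least $3/4$, for every $n$-taxon tree and all permitted branch lengths.

## 4. SIN when the mechanism is almost common

**Theorem 1.** *Let $[f,g]$ be narrow and let $\alpha=2\delta^2/(1+5\delta)$. The following hold for NCM–$N_2[f,g]$ and all sufficiently large $n$.*

i. **[Consistency]** *There is a consistent method of order at most $n^{2\delta^2}$, and $k(n)\le\exp(n^{2\delta^2})$.*

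ii. **[Inconsistency of all methods of lower order]** *There are mixtures on two different $n$-taxon trees that induce exactly the same distribution on every set of at most $2n^{\alpha}$ taxa. No method of order at most $n^\alpha$ is consistent.*

iii. **[Sequence length above the Kesten–Stigum bound]** *If $g>g_*$ then*
$$k(n)\ge\exp(n^{\alpha\beta}),\qquad\text{where }\beta=\frac{2g-2g_*}{2g-g_*}.$$

iv. **[Sequence length below the Kesten–Stigum bound]** *If $g<g_*$ then $k(n)=O(\log n)$.*

Parts (i) and (ii) determine the exponent of the least possible order as $2\delta^2+O(\delta^3)$. Parts (i) and (iii) give $k(n)=\exp(n^{\Theta(\delta^2)})$ for each fixed $g>g_*$. For example, logarithmically many sites suffice for the interval $[0.15,0.17]$, while no polynomial number suffices for $[0.15,0.18]$.

Every interval contains a narrow one with the same upper endpoint. So lower bounds of the form (ii) hold for all $f<g$, and those of the form (iii) hold whenever also $g>g_*$.

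### 4.1. Where does the exponent come from?

The following is an informal guide to the lower bound. Consider the $2^\ell$ subtrees that lie $\ell$ levels below a deep edge. Any fixed collection of much fewer than $2^{\delta\ell}$ of them can be made uninformative about that edge by a suitable mixture (Lemma 1).

To confine attention to such a collection, we lengthen the branches inside all the other subtrees. This weakens each by a factor of about $n^{2\delta}$, which outweighs their number when $2^\ell\lesssim n^{2\delta}$. The collection can therefore have size about $(n^{2\delta})^\delta$.

### 4.2. Does a four-state model help?

For Jukes–Cantor NCM data, linear invariants give a consistent method of order 4 (Steel, 2011, Theorem 1(ii)). This depends on exact symmetry. Consider Kimura's three-parameter model in which, at each site and on each edge, the expected number of substitutions of each of the three types lies in $[f,g]$. As $g-f\to0$, this shrinks to a Jukes–Cantor model.

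**Corollary 2.** *If $[f,g]$ and $[2f,2g]$ are narrow, then parts (ii) and (iii) of Theorem 1 hold for this model, and part (i) holds with $8\delta^2$ in place of $2\delta^2$.*

## 5. Concluding comments

An arbitrarily small departure from a common mechanism can leave the tree identifiable while making every polynomial amount of data insufficient. The cause is dependence between the lengths of different branches at the same site. If those lengths are drawn independently from fixed distributions, as in the Bayesian model of Huelsenbeck et al. (2008), they average out to a CM model.

Our results are worst-case and asymptotic. The mixtures have very many classes, and for small $\delta$ the trees are far larger than any met in practice. The results limit what can be guaranteed from bounds on branch lengths alone.

We have not determined the exact exponents for fixed $\delta$, the best value of $\beta$, or the behaviour at $g=g_*$. Nor do our lower bounds apply to the exact Jukes–Cantor model.

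## References

Bhattacharya, R. N., and R. Ranga Rao. 1976. *Normal Approximation and Asymptotic Expansions.* Wiley.

Daskalakis, C., E. Mossel, and S. Roch. 2011. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Relat. Fields* 149:149–189.

Erdős, P. L., M. Steel, L. Székely, and T. Warnow. 1999. A few logs suffice to build (almost) all trees (I). *Random Struct. Algorithms* 14:153–184.

Evans, W., C. Kenyon, Y. Peres, and L. Schulman. 2000. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10:410–433.

Huelsenbeck, J., C. Ané, B. Larget, and F. Ronquist. 2008. A Bayesian perspective on a non-parsimonious parsimony model. *Syst. Biol.* 57:406–419.

Matsen, F., E. Mossel, and M. Steel. 2008. Mixed-up trees: the structure of phylogenetic mixtures. *Bull. Math. Biol.* 70:1115–1139.

Matsen, F., and M. Steel. 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. *Syst. Biol.* 56:767–775.

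Mossel, E. 2004. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* 356:2379–2404.

Mossel, E., and S. Roch. 2013. Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. *J. Math. Biol.* 67:767–797.

Newman, C. M. 1975. Gaussian correlation inequalities for ferromagnets. *Z. Wahrsch. Verw. Gebiete* 33:75–93.

Newman, D. J. 1964. Rational approximation to $|x|$. *Michigan Math. J.* 11:11–14.

Steel, M. 2009. A basic limitation on inferring phylogenies by pairwise sequence comparisons. *J. Theor. Biol.* 256:467–472.

Steel, M. 2011. Can we avoid ‘SIN’ in the house of ‘no common mechanism’? *Syst. Biol.* 60:96–109.

Steel, M., L. Székely, and M. Hendy. 1994. Reconstructing trees when sequence sites evolve at variable rates. *J. Comput. Biol.* 1:153–163.

Štefankovič, D., and E. Vigoda. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. *J. Comput. Biol.* 14:156–189.

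Wu, Y., and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47:857–883.

## 6. Appendix: Technical details

Throughout, put
$$a=e^{-2g},\quad b=e^{-2f},\quad\theta_0=\sqrt{ab},\quad\gamma=2^{-\delta},\quad\rho=b/a=4^\delta .$$
The permitted values of $\theta_e$ form the interval $[a,b]=[\gamma\theta_0,\theta_0/\gamma]$. Implied constants, and constants denoted $c>0$, do not depend on the tree or its size.

For a set $S$ of leaves, let $\sigma_S$ be the product of their states and let $[S]\in\{0,1\}$ be the parity of $|S|$. In a rooted tree, let $P(S)$ be the set of edges with an odd number of elements of $S$ below them. Then $P(S\triangle S')=P(S)\triangle P(S')$. Since degrees are at most three, $P(S)$ is a union of vertex-disjoint paths. Their ends are the elements of $S$, together with the root if $|S|$ is odd. The standard Hadamard formula is
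$$\mathbb E[\sigma_S\mid\text{root state}=+1]=\theta^{P(S)}:=\prod_{e\in P(S)}\theta_e. \tag{2}$$

For a mixture write $q_S=\mathbb E\,\sigma_S$. This vanishes when $|S|$ is odd, and otherwise equals the mean of $\theta^{P(S)}$. The distribution on a set $X$ of taxa is determined by the $q_S$ with $S\subseteq X$.

A *planted tree* is a rooted tree whose root, called the *top*, has a single edge, called the *stem*. The top is not counted as a leaf.

### 6.1. Mixtures that agree on all small sets of taxa

Fix $r>1$ and $u\in\{r,1/r\}$. We construct a mixture on a planted tree that behaves as though the stem parameter were multiplied by $u$, even when $r$ is far larger than the interval allows.

Start with the complete planted tree whose leaf set $V$ has size $K=2^\ell$. Let $L=\lfloor\gamma^{-\ell}/(2r)\rfloor$, and take $\ell$ large enough that $L\ge1$. For $R\subseteq V$, let $\theta_R$ equal $b$ on $P(R)$ and $a$ on all other edges.

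**Lemma 1.** *There are probability distributions $\nu_U$ on the subsets of $U$, one for each $U\subseteq V$, such that:*

(a) *if $|U|\le L$ and $S\subseteq U$, then $\sum_R\nu_U(R)\,\theta_R^{P(S)}=\theta_0^{|P(S)|}u^{[S]}$;*

(b) *if $U\subseteq W$, then $\nu_U(R)\le4r^4\,2^{|W\setminus U|}\nu_W(R)$ for all $R$.*

*Proof.* Put $w(R)=\gamma^{|P(R)|}$, so that
$$\theta_R^{P(S)}=\theta_0^{|P(S)|}\,w(S\triangle R)/w(R).\tag{3}$$
Let $Z^0_U$ and $Z^1_U$ be the sums of $w(R)$ over the even and the odd subsets of $U$. For odd $R$, removing from $P(R)$ the path that reaches the top leaves $P(R\setminus\{v\})$ for some $v\in R$. Hence $Z^1_U\le|U|\gamma^\ell Z^0_U$. Set
$$m_U=\min\{Z^1_U/Z^0_U,\ 1/(2r)\},\qquad c_0=1-um_U,\qquad c_1=u-m_U,$$
and let $\nu_U(R)$ be proportional to $c_{[R]}w(R)$ for $R\subseteq U$. Both $c_0$ and $c_1$ lie in $[1/(2r),r]$.

If $|U|\le L$ then $m_U=Z^1_U/Z^0_U$. By (3), the sum in (a), divided by $\theta_0^{|P(S)|}$, is 1 when $|S|$ is even. When $|S|$ is odd it is
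$$\frac{c_0Z_U^1+c_1Z_U^0}{c_0Z_U^0+c_1Z_U^1}=\frac{u(1-m_U^2)}{1-m_U^2}=u.$$

For (b), note that $\nu_U(R)$ is within a factor $2r^2$ of $w(R)/(Z_U^0+Z_U^1)$ for $R\subseteq U$. By (2), $Z_U^0+Z_U^1$ is the mean of $\prod_{v\in U}(1+\sigma_v)$ when every edge has parameter $\gamma$ and the top has state $+1$. It therefore at most doubles when a leaf is added to $U$. ∎

The next lemma is a standard use of Chebyshev polynomials for matching moments (compare Wu and Yang, 2019).

**Lemma 2.** *If $0<4L^2\tau\le1$, there are finitely supported probability measures $\omega_0,\omega_1$ on $[0,1]$ and $0<\varepsilon\le2L^2\tau$ such that every polynomial $Q$ of degree at most $L$ satisfies*
$$Q(-\tau)=(1+\varepsilon)\int Q\,d\omega_0-\varepsilon\int Q\,d\omega_1.\tag{4}$$

*Proof.* Lagrange interpolation at $z_i=(1-\cos(i\pi/L))/2$, for $0\le i\le L$, gives $Q(-\tau)=\sum_i\lambda_iQ(z_i)$. Here $\sum_i\lambda_i=1$ and $\lambda_i$ has sign $(-1)^i$. Taking $Q(z)=C_L(1-2z)$, with $C_L$ the Chebyshev polynomial, gives
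$$\sum_i|\lambda_i|=C_L(1+2\tau)\le\cosh(2L\sqrt\tau)\le1+4L^2\tau.$$
Now separate the positive and negative weights. ∎

Let $h$ be the least integer with $\rho^h\ge1+64r^4KL^2$. Make each $v\in V$ the root of a complete binary tree of depth $h$, called its *block*. Denote the resulting planted tree by $A$.

**Lemma 3.** *There are numbers $B(S)\ge0$, not depending on $u$, and for each $u\in\{r,1/r\}$ a random choice of parameters in $[a,b]$ on $A$, such that*
$$0\le\mathbb E\,\theta^{P(S)}-B(S)u^{[S]}\le2^{-L}\qquad\text{whenever }|S|\le L.$$

*Proof.* Let $x_j(z)=(1-z)a^j+zb^j$. Given $z_v\in[0,1]$, assign the parameter $x_j(z_v)/x_{j-1}(z_v)\in[a,b]$ to each edge at level $j$ in the block of $v$. Pendant edges are at level 1. A path that rises $j$ levels from a leaf then has product $x_j(z_v)$.

Fix $S$ with $|S|\le L$. Let $S_v$ be its part in the block of $v$, and let $S^\circ=\{v:|S_v|\text{ is odd}\}$. Split each leaf-to-leaf path within a block at its highest vertex. This shows that the block contributes to $\theta^{P(S)}$ a product $Q_v(z_v)$ of $|S_v|$ factors of the form $x_j(z_v)$. Thus $Q_v$ has degree at most $L$, and it has $x_h$ as a factor if $v\in S^\circ$.

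Put $\tau=1/(\rho^h-1)$. Then $x_h(-\tau)=0$, and $0\le x_j\le1$ on $[-\tau,1]$ for $j\le h$. Lemma 2 applies, with $\varepsilon\le1/(32r^4K)$.

Let $\pi$ be the probability distribution on subsets of $V$ with $\pi(U)\propto2^{-|U|}/\binom K{|U|}$. Consider
$$I(S)=\sum_U\pi(U)\Big(\sum_R\nu_U(R)\,\theta_R^{P(S^\circ)}\Big)\prod_{v\in U}\int Q_v\,d\omega_1\prod_{v\notin U}Q_v(-\tau).\tag{5}$$
A term vanishes unless $S^\circ\subseteq U$. By Lemma 1(a), the terms with $|U|\le L$ sum to $B(S)u^{[S]}$, where $B(S)\ge0$ does not depend on $u$. The other terms are nonnegative and sum to at most $\pi(|U|>L)\le2^{-L}$.

It remains to realize $I(S)$ with permitted parameters. Substitute (4) for each $Q_v(-\tau)$ in (5). This gives
$$I(S)=\sum_{R,W}p(R,W)\,\theta_R^{P(S^\circ)}\prod_{v\in W}\int Q_v\,d\omega_1\prod_{v\notin W}\int Q_v\,d\omega_0,$$
where
$$p(R,W)=(1+\varepsilon)^{K-|W|}\sum_{U\subseteq W}\pi(U)\nu_U(R)(-\varepsilon)^{|W\setminus U|}.\tag{6}$$
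These weights do not depend on $S$, and taking $S=\emptyset$ shows that they sum to 1. To see that they are nonnegative, note that
$$\sum_{U\subseteq W,\ |W\setminus U|=i}\pi(U)=2^i\binom{K-|W|+i}{i}\pi(W)\le(2K)^i\pi(W).$$
By Lemma 1(b), the terms with $U\ne W$ in the sum in (6) have total absolute value at most
$$\pi(W)\nu_W(R)\cdot4r^4\sum_{i\ge1}(4K\varepsilon)^i\le\pi(W)\nu_W(R).$$
The right side is the term with $U=W$, so $p\ge0$.

Finally, draw $(R,W)$ from $p$ and use $\theta_R$ above the blocks. Draw the $z_v$ independently, from $\omega_1$ for $v\in W$ and from $\omega_0$ otherwise. Then $\mathbb E\,\theta^{P(S)}=I(S)$. ∎

**Lemma 4.** *Let $0<\alpha'<2\delta^2/(1+4\delta)$. There is an increasing sequence of integers $N$, with bounded successive ratios, for which the following holds. Two different trees $T,T'$, each formed by joining four complete planted trees on $N/4$ leaves around a central edge, carry mixtures with $q_S=q'_S$ for all $|S|\le D:=\lfloor N^{\alpha'}\rfloor$.*

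*Proof.* We first work in $[f+\eta,g-\eta]$, where $0<\eta\le1/2$ is small enough that the hypothesis on $\alpha'$ still holds. In this proof $a,b,\gamma,\rho,\delta$ refer to that smaller interval.

*Approximate agreement.* Choose $r>1$ with $b(r^2+r^{-2})=2$. Let $T$ join four copies $A_1,\dots,A_4$ of $A$ in the arrangement $12|34$, with parameter $b$ on the central edge. Let $(u_1,\dots,u_4)$ be $(r,r^{-1},r,r^{-1})$ or $(r^{-1},r,r^{-1},r)$ with equal probability. This is the alternating pattern used on four taxa by Štefankovič and Vigoda (2007). Given the $u_i$, apply Lemma 3 independently in the four copies.

For an even set $S$ with $|S|\le L$, let $O=\{i:|S\cap A_i|\text{ is odd}\}$. Then
$$0\le q_S-\lambda_O\prod_iB(S\cap A_i)\le4\cdot2^{-L}.$$
Here $\lambda_O$ is $\mathbb E\prod_{i\in O}u_i$, multiplied by $b$ if $P(S)$ contains the central edge. By the choice of $r$,
$$\lambda_\emptyset=\lambda_{1234}=\lambda_{12}=\lambda_{34}=\lambda_{13}=\lambda_{24}=1,\qquad\lambda_{14}=\lambda_{23}=b.$$
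These values are unchanged when 2 and 3 are exchanged. Exchanging the roles of $A_2$ and $A_3$ therefore gives a mixture on the tree $T'$ with arrangement $13|24$ for which $|q_S-q_S'|\le4\cdot2^{-L}$.

The number of leaves is $N=2^{\ell+h+2}$, and $h=(1+2\delta)\ell/(2\delta)+O(1)$. So successive values of $N$ have bounded ratios, and $L=\Theta(N^{2\delta^2/(1+4\delta)})$. In particular, $D\log N=o(L)$.

*Exact agreement.* Let $\mathcal S$ be the family of even sets of size at most $D$, and let $P$ refer to $T$. For $S\in\mathcal S$ we have $|P(S)|\le D\log_2N$ and $q_S\ge a^{|P(S)|}$. Hence $y_S=q'_S/q_S-1$ satisfies $|y_S|\le2^{-L}N^{O(D)}$.

Write $S'\preceq S$ if $S'$ is even and $P(S')\subseteq P(S)$. This means that $P(S')$ is a union of some of the $|S|/2$ paths of $P(S)$. Put $d_S=\sum_{S'\preceq S}(-1)^{|S\setminus S'|/2}y_{S'}$. Then $d_\emptyset=0$, and inclusion–exclusion gives $\sum_{S'\preceq S}d_{S'}=y_S$.

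Choose signs $\xi_e=\pm1$ for the edges of $T$, independently of the earlier choices, with joint density
$$1+\sum_{S\in\mathcal S}d_S\,\eta^{-|P(S)|}\prod_{e\in P(S)}\xi_e$$
relative to the uniform distribution. The sum has mean zero and absolute value at most $2^{-L}N^{O(D)}=o(1)$, so this is a probability density for large $N$.

Multiply each $\theta_e$ on $T$ by $1+\eta\xi_e$. All lengths remain in $[f,g]$. For $S\in\mathcal S$, the moment $q_S$ is multiplied by
$$\mathbb E\prod_{e\in P(S)}(1+\eta\xi_e)=1+\sum_{S'\preceq S}d_{S'}=q'_S/q_S. \qquad∎$$

### 6.2. A consistent method

A *probe of quality $m\in(0,1]$* for a planted tree is a pair $(G,F)$ of real functions of its leaf states with the following properties:

- $G$ is even and $F$ is odd under reversal of all states;
- for all parameters in $[a,b]$, their means $\bar G,\bar F$, given that the top has state $+1$, satisfy
$$\bar G\ge1,\qquad m\le\bar F/\bar G\le1/m.$$

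The *degree* of a probe is the larger of the degrees of $G$ and $F$ as polynomials in the leaf states. Its *size* is $\max(\|G\|_\infty,\|F\|_\infty)$.

Condition (1) gives $\sqrt b<2\gamma-1$. We may therefore fix $m$ with
$$b^{1/4}<m<\sqrt{2\gamma-1}.\tag{7}$$

**Lemma 5.** *Suppose that every planted tree with at most $n$ leaves has a probe of quality $m$, degree at most $D$ and size at most $B$. Then some method of order $2D$ has error probability at most $16n^2\exp(-ck/B^4)$ on $k$ sites.*

*Proof.* Fix a probe for each labelled planted tree. Each edge of the true tree is the stem of two planted trees, which we call clades. For edge-disjoint clades $X,X'$ put
$$Y=F_XF_{X'}-\sqrt b\,G_XG_{X'}.$$
At any site, $\mathbb E\,G_XG_{X'}=\bar G_X\bar G_{X'}$. Also $\mathbb E\,F_XF_{X'}$ is $\bar F_X\bar F_{X'}$ times the product of the parameters on the path between the two tops. If the tops coincide, then $\mathbb EY\ge m^2-\sqrt b>0$. Otherwise $\mathbb EY\le b/m^2-\sqrt b<0$.

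There are fewer than $4n$ clades, and $|Y|\le2B^2$. By Hoeffding's inequality, the average of $Y$ over the sites has the correct sign for all pairs, except with the stated probability.

The method starts with the $n$ single-leaf planted trees. While more than three trees remain, it joins a pair whose average is positive and adds a stem. It joins the last three at a common vertex. If all the signs are correct, the current trees are always edge-disjoint clades that partition the taxa. Whenever there are at least four such clades, two share a top, because every binary tree has a cherry. So the method returns the true tree. ∎

**Lemma 6.** *Suppose that every planted tree with at most $n$ leaves has a probe of quality $m_0$, degree at most $D_0$ and size at most $B_0$. Then each has a probe of quality $m$, degree at most $\Lambda D_0$ and size at most $(2B_0/\theta_0)^\Lambda$, where $\Lambda=O(m_0^{-1/(1-\delta)})$.*

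*Proof.* Suppose that all these trees have probes of quality $x$ and size at most $B$. For a tree with more than one leaf, combine the probes of the two planted trees below the stem:
$$G=G_1G_2+F_1F_2,\qquad F=(F_1G_2+G_1F_2)/\theta_0.$$
Then $\bar G\ge1$. With $v_i=\bar F_i/\bar G_i\in[x,1/x]$, we have
$$\frac{\bar F}{\bar G}=\frac{\theta_{\rm stem}}{\theta_0}\cdot\frac{v_1+v_2}{1+v_1v_2}.$$
The last fraction is monotone in each variable separately, so its extremes occur at the corners. They are $2x/(1+x^2)$ and its reciprocal. The new probe thus has quality
$$\phi(x)=2\gamma x/(1+x^2).$$
For a single leaf with state $\sigma$, use $(1,\sigma/\theta_0)$, which has quality $\gamma\ge\phi(x)$. This step at most doubles the degree bound, and it squares $2B/\theta_0$.

Let $m_{i+1}=\phi(m_i)$, and let $d$ be the first index with $m_d\ge m$. For $i<d$, (7) gives $m_{i+1}/m_i\ge2\gamma/(1+m^2)>1$. So $d$ is finite and $\sum_{i<d}m_i^2=O(1)$. Therefore
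$$1\ge m_d=m_0(2\gamma)^d\prod_{i<d}(1+m_i^2)^{-1}\ge c\,m_0\,2^{(1-\delta)d}.$$
Take $\Lambda=2^d$. ∎

The next lemma supplies the initial probes. Its geometric sequence of scales is modelled on the rational approximation of $|x|$ by D. J. Newman (1964).

**Lemma 7.** *Every planted tree with at most $n$ leaves has a probe of degree $O(\log n)$, size $\exp(O(\log^2n))$ and quality at least $c\,n^{-2\delta^2/(1+2\delta)}(\log n)^{-3/2}$.*

*Proof.* Remove the stem and root the tree at its lower end $o$. Write $|v|$ for the depth of a vertex $v$. Put $H=\log_2(2n)$ and
$$M=\sum_{\text{leaves }x:\ |x|\le H}2^{-|x|}\sigma_x.$$
The weights $2^{-|x|}$ of all the leaves sum to 1, and the omitted weights sum to at most $1/2$.

Let $\langle\cdot\rangle$ denote expectation in the auxiliary $N_2$ model with $\sigma_o=+1$ and parameters $\theta_e/b\in[1/\rho,1]$. Put $\mu_j=\langle M^j\rangle$ and $s=\sqrt{\mu_2}$. Since $\rho<2$,
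$$1\ge s\ge\mu_1\ge\tfrac12\rho^{-H}\ge1/(4n).\tag{8}$$

*Step 1: the second moment.* For a vertex $v$, let $y_v$ be the sum, over leaves $x$ at or below $v$ with $|x|\le H$, of $2^{-|x|}$ times the product of the auxiliary parameters from $v$ to $x$. Grouping pairs of leaves by their last common ancestor gives $\mu_2\le\sum_vy_v^2$. Also $y_v\le2^{-|v|}$ and $\sum_{|v|=j}y_v\le\rho^j\mu_1$. Using (8), we obtain
$$\sum_{|v|=j}y_v^2\le\mu_1^2\min\{\rho^{2j},\ 2\rho^H(\rho/2)^j\}\le2\mu_1^2\rho^{2j_0},\qquad j_0=\frac{2\delta H}{1+2\delta}.$$
For the last inequality, use the first term when $j\le j_0$. Otherwise use the second, together with $(2\rho)^{j_0}=\rho^H$. Summing over $j\le H$ gives
$$(2H+2)^{-1/2}(2n)^{-4\delta^2/(1+2\delta)}\le\mu_1/s\le1.\tag{9}$$

*Step 2: higher moments.* For $i\in\{1,2\}$,
$$\mu_i\mu_{2j}\le\mu_{2j+i}\le(2j+1)\mu_i\mu_{2j}.\tag{10}$$
These are tree cases of Griffiths' inequality and of the Gaussian inequality of C. M. Newman (1975), and they can be checked directly. Expand the powers of $M$ over lists of leaves. The lower bound follows from (2) and $P(S\triangle S')\subseteq P(S)\cup P(S')$.

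For the upper bound, append $o$ to the list if $i=1$. The $2j+2$ entries can be paired by edge-disjoint, possibly trivial, paths. So the moment of the list factors into that of a pair containing the last entry and that of the remaining entries. Summing over the $2j+1$ possible partners gives the bound.

*Step 3: removing the unknown scale $s$.* Let $p_j=4n2^{-j}$, and let $J$ be the least positive integer with $2Jp_{J-1}^2<1$. Then $2\le J=O(\log n)$. Put $\psi_0=1$ and $\psi_{j+1}=p_j^2\psi_j$, and define
$$Q_0=\sum_{j=0}^J\psi_jM^{2j},\qquad Q_1=\sum_{j=0}^{J-1}p_j\psi_jM^{2j+1}.$$
Let $\zeta_j=\psi_j\mu_{2j}$, so that $\langle Q_0\rangle=\sum_j\zeta_j\ge1$. Let $\Sigma=\sum_{j<J}p_js\,\zeta_j$. By (10),
$$(p_js)^2\le\frac{\zeta_{j+1}}{\zeta_j}\le2J(p_js)^2\quad(j<J),\qquad\frac{\mu_1}s\Sigma\le\langle Q_1\rangle\le2J\frac{\mu_1}s\Sigma.\tag{11}$$
Since $p_js\,\zeta_j\le\sqrt{\zeta_j\zeta_{j+1}}\le(\zeta_j+\zeta_{j+1})/2$, we have $\Sigma\le\langle Q_0\rangle$.

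For a lower bound, (8) and (11) give $\zeta_1\ge\zeta_0$ and $\zeta_J<\zeta_{J-1}$. So $\zeta_j$ attains its maximum at some $1\le j\le J-1$. At that index $2J(p_{j-1}s)^2\ge1$, and hence $p_js\ge(8J)^{-1/2}$. Thus
$$\Sigma\ge(8J)^{-1/2}(J+1)^{-1}\langle Q_0\rangle.$$
With (9) and (11), this gives, for all permitted parameters,
$$c\,n^{-4\delta^2/(1+2\delta)}(\log n)^{-2}\le\theta_{\rm stem}\frac{\langle Q_1\rangle}{\langle Q_0\rangle}\le2J.\tag{12}$$

*Step 4: returning to the true model.* Expand $Q_0$ and $Q_1$ in the monomials $\sigma_S$, and multiply the coefficient of $\sigma_S$ by $b^{-|P(S)|}$, with $P(S)$ taken in the tree rooted at $o$. By (2), the resulting functions $G,F$ satisfy $\bar G=\langle Q_0\rangle$ and $\bar F=\theta_{\rm stem}\langle Q_1\rangle$. Dividing $F$ by the geometric mean of the two bounds in (12) gives the stated quality.

The degree is at most $2J$. The absolute values of the coefficients of any power of $M$ sum to at most 1. Also $\psi_j\le(4n)^{2J}$ and $|P(S)|\le2JH$. These bounds give the stated size. ∎

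### 6.3. Proof of Theorem 1

*Part (i):* Apply Lemma 6 to the probes of Lemma 7. Then
$$\Lambda=O\big(n^{2\delta^2/((1+2\delta)(1-\delta))}\log^3n\big).$$
Since $0<\delta<1/2$, we have $(1+2\delta)(1-\delta)>1$. So the degree of the resulting probes and the logarithm of their size are both $o(n^{2\delta^2})$. Lemma 5 gives both assertions.

*Part (ii):* Choose $\alpha<\alpha'<2\delta^2/(1+4\delta)$, and take the largest $N\le n$ supplied by Lemma 4. Then $N\ge cn$. To reach $n$ taxa, replace the same leaf in both trees by the same rooted tree, with all lengths $g$.

The distribution on any $D$ taxa is obtained from that on at most $D$ original leaves, in the same way for both mixtures. Since $D\ge2n^\alpha$ for large $n$, the first assertion follows.

Now let $\Phi$ be the vector of indicators of all patterns on all sets of at most $n^\alpha$ taxa. A method of this order sees only the sum of $\Phi$ over the sites. Under the two mixtures, $\Phi$ has the same mean and covariance. It also has the same support, since every site pattern has positive probability.

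We use the local limit theorem for finitely supported lattice vectors (Bhattacharya and Ranga Rao, 1976, §22). It implies that the law of a sum of $k$ independent copies is, up to $o(1)$ in total variation, a discretized Gaussian determined by $k$ and by the support, mean and covariance. So the total variation distance between the two laws of the method's input tends to zero as $k\to\infty$.

By dominated convergence, a consistent method would succeed with probability tending to 1 when the branch lengths of each site are drawn independently from either mixture. This is a contradiction.

*Part (iii):* Put $\kappa=g/g_*-1>0$, so that $2a^2=2^{-\kappa}$ and $1/\beta=1+1/(2\kappa)$. Take the mixtures of Lemma 4, with $\alpha'$ as in Part (ii). Make each leaf the root of a complete binary tree of depth $j=\lceil(\log_2N)/(2\kappa)\rceil$, with all lengths $g$. The new trees have $\Theta(N^{1/\beta})$ leaves.

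For one attached tree, let $\mu$ be the law of its leaf pattern when its root state is uniform. Given root state $\pm1$, the pattern has density $1\pm y$ relative to $\mu$, for a function $y$ with $\int y\,d\mu=0$. Put $s=\int y^2d\mu$.

The mutual information between the root and the leaves of this tree is at most $(2a^2)^j$ (Evans et al., 2000; see Mossel, 2004, Lemma 3.1). By Pinsker's inequality it is at least $s/2$. Hence $s\le2N^{-1/2}$.

Relative to $\mu^{\otimes N}$, a whole site under the first mixture has density
$$\mathbb E\prod_x(1+\sigma_xy_x)=\sum_Sq_S\prod_{x\in S}y_x,$$
where $x$ ranges over the $N$ original leaves. The same holds for the second mixture with $q'_S$. The products on the right are orthogonal. Since $q_S,q'_S\ge0$, the total variation distance $\Delta$ between the two site distributions satisfies
$$4\Delta^2\le\sum_{|S|>D}(q_S-q_S')^2s^{|S|}\le16^{-D}\sum_S\big(q_S^2+(q'_S)^2\big)(16s)^{|S|}.\tag{13}$$

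Let $d(x,x')$ count the edges between two leaves of $T$. Using $q_S\le b^{|P(S)|}$ and decomposing $P(S)$ into paths, we get
$$\sum_Sq_S^2(16s)^{|S|}\le\prod_{\{x,x'\}}\big(1+256s^2b^{2d(x,x')}\big)\le\exp\Big(256s^2\sum_{\{x,x'\}}b^{2d(x,x')}\Big).\tag{14}$$
In $T$, at most $2^i$ leaves are at distance $2i-1$ or $2i$ from a given leaf. Moreover, (1) and $2\gamma-1\le\gamma^2$ imply $f>2g/3>g_*/2$, so $2b^4<1$. The last sum in (14) is therefore $O(N)$, and (14) is $O(1)$. The same holds for $T'$, so (13) gives $\Delta=O(4^{-D})$.

A method that succeeds with probability $3/4$ for all branch lengths also does so under each mixture. This requires $k\Delta\ge1/2$, and so $k\ge c\,4^D$.

Given $n$, choose the largest $N$ whose enlarged trees have at most $n$ leaves, and add leaves as in Part (ii). Adding leaves in this way cannot increase $\Delta$. We have $N\ge cn^\beta$, so $k(n)\ge\exp(cn^{\alpha'\beta})$. This exceeds $\exp(n^{\alpha\beta})$ for large $n$.

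*Part (iv):* We use the following property of recursive majority (Mossel, 2004, Theorem 4.1; Daskalakis et al., 2011, Proposition 2.3). If $2a^2>1$, there is $c>0$ such that on every rooted binary tree this estimator recovers either root state with probability at least $(1+c)/2$, whenever all $\theta_e\ge a$. The estimator depends only on $a$ and the shape of the tree, and it treats the two states symmetrically.

Apply it to the tree below the stem, and let $F$ be its average over the random tie-breaking. Then $(1,F)$ is a probe of size 1 and quality $ac$. Lemma 6 gives probes of quality $m$ and size $O(1)$, and Lemma 5 gives $k(n)=O(\log n)$. ∎

### 6.4. Proof of Corollary 2

Identify the four states with $\mathbb Z_2^2$, whose nonzero elements $e_1,e_2,e_3$ are the three substitution types. If $\chi_1,\chi_2,\chi_3$ are independent $\{0,1\}$-valued $N_2$ characters on a tree, then $\sum_i\chi_ie_i$ follows Kimura's model. The branch lengths of $\chi_i$ are the expected numbers of substitutions of type $e_i$.

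Apply this to three independent copies of the mixtures in Parts (ii) and (iii). Equality of the distributions on each small set of taxa is preserved, and $\Delta$ grows by a factor of at most 3. Both proofs then apply as before.

For the upper bound, recoding the four states as purines and pyrimidines produces NCM–$N_2[2f,2g]$ data. Part (i) applies to these data with $2\delta$ in place of $\delta$. ∎
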